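# Computational Hardness of Learning Well-Separated Bounded Covariance GMMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a uniform mixture of $k$ Gaussians on $\mathbb R^d$ with unknown covariances $\Sigma_i\preceq I$ and means at pairwise distance at least $\Delta$. Diakonikolas, Kane, Pittas and Zarifis asked whether such mixtures can be learned in $\mathrm{poly}(d,k)$ time when $\Delta=\mathrm{polylog}(k)$, and showed that Statistical Query algorithms cannot do so. We give a conditional negative answer for *all* algorithms.

Assume that sparse noisy parities are hard to learn and that a small dense subhypergraph is hard to detect in a random hypergraph. Then, for every constant $C$, no polynomial-time algorithm distinguishes such a mixture with $\Delta=\log^Ck$ from a single Gaussian. The samples contain no outliers, and every $\Sigma_i$ is within Frobenius distance $\log^{-C}k$ of the identity.

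From the hardness of low-noise sparse parity alone, we further show that the exponent of the running time at separation $\log^{1/2+\epsilon}k$ must diverge as $\epsilon\to0$.

## 1 Introduction

A Gaussian mixture model (GMM) with uniform weights is a distribution $P=\frac1k\sum_{i=1}^k\mathcal N(\mu_i,\Sigma_i)$ on $\mathbb R^d$. We consider the clustering regime, where $\Sigma_i\preceq I$ and $\|\mu_i-\mu_j\|_2\ge\Delta$ for all $i\neq j$. The statistical threshold for recovering the means from $\mathrm{poly}(d,k)$ samples is $\Delta\asymp\sqrt{\log k}$ [RV17]. Above it, sum-of-squares algorithms recover the means in quasi-polynomial time [HL18, KSS18]. When every covariance equals the identity, polynomial time suffices for $\Delta=\log^{1/2+c}k$, for any constant $c>0$ [LL22].

Diakonikolas, Kane, Pittas and Zarifis [DKPZ23] asked whether polynomial time is possible at polylogarithmic separation when the covariances are unknown. They proved that Statistical Query (SQ) algorithms and low-degree tests have complexity $d^{\Omega(1/\epsilon)}$ at separation $k^\epsilon$. Such lower bounds do not cover all algorithms, and lattice reduction has bypassed them for closely related problems [ZSWB22, DK22].

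Known reductions do not reach this regime. The lattice-based hardness results of [BRST21, GVV22] concern the "parallel pancakes" of [DKS17]. There, neighboring means are at Euclidean distance $o(1)$ and the weights are far from uniform. Reductions from planted clique and its variants [BB20] give polynomial gaps in sample complexity for sparse mixtures. This leaves the following question.

> *Is clustering well-separated Gaussians hard for every polynomial-time algorithm, even with equal weights, clean data, and any polynomial number of samples?*

We show that it is, by reductions from two discrete problems. To our knowledge, these are the first reductions giving superpolynomial hardness for uncorrupted mixtures with $\Delta\gg\sqrt{\log k}$.

### 1.1 Our Results

**Hardness Assumptions.** Algorithms are randomized and non-uniform: they may read advice that depends only on the input size.

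**Definition 1.1 (Sparse Parity).** In the problem $\mathrm{SP}(n,t,\eta)$, an algorithm draws independent examples $(z,y)$ with $z$ uniform in $\mathbb F_2^n$. Either $y$ is an independent uniform bit, or $y=\sum_{i\in S}z_i+\mathrm{Ber}(\eta)$ for an unknown set $S$ of size $t$. The algorithm must decide which, with success probability $2/3$.

**Hypothesis 1.2 (Sparse Parity at Noise Rate $\eta$).** For every $a$ and all sufficiently large constants $t$, the problem $\mathrm{SP}(n,t,\eta)$ cannot be solved in time $O(n^a)$.

All known algorithms take time $n^{\Omega(t)}$, both for constant $\eta$ and for $\eta=n^{-o(1)}$ [GRV11, Val15, CSZ24].

**Hypothesis 1.3 (Planted Dense Subhypergraph).** For every positive integer $b$ there is a positive integer $c$ such that the following holds for all sufficiently large constants $s$. Let $R=\lfloor\sqrt{\log n}\rfloor$, and draw two independent hypergraphs:

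- $H_0$ contains each $s$-subset of $[n]$ independently with probability $n^{c-s}$.
- $H^*$ contains each $s$-subset of a uniformly random $R$-subset of $[n]$ independently with probability $R^{b-s}$.

Then every polynomial-time algorithm has advantage $o(1)$ in distinguishing $H_0$ from $H_0\cup H^*$.

This is a planted form of the log-density conjecture [BCC+10, CDM17], which predicts that every $c>b$ works. For plants of size $n^\gamma$ with $\gamma<1/2$, that threshold is proved for low-degree tests in [DMW25]. Our plant is much smaller, as in the cryptosystem of Applebaum, Barak and Wigderson [ABW10], which hides a nonexpanding set of logarithmic size. Appendix A verifies that counts of small subgraphs fail for our parameters. See [HS26] for a recent discussion of planting assumptions.

**Main Result.** Theorem 3.1 is the formal version of the following statement.

**Theorem 1.4 (Main Result, Informal).** *Assume Hypothesis 1.2 for some constant $\eta<1/2$, and Hypothesis 1.3. For every constant $C$, no $\mathrm{poly}(d,k)$-time algorithm distinguishes $\mathcal N(0,I_d)$ from a uniform $k$-GMM with separation $\log^Ck$ and covariances $\Sigma_i\preceq I_d$. This holds even if the $\Sigma_i$ are diagonal and $\|\Sigma_i-I_d\|_F\le\log^{-C}k$.*

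Hardness of estimating the means follows (Corollary 3.2). Each component of the hard mixture is within total variation distance $O(\log^{-C}k)$ of a Gaussian with identity covariance. Under the two hypotheses, the guarantee of [LL22] therefore cannot be extended even to components this close to spherical.

**Hardness from Sparse Parity Alone.** Closer to the statistical threshold, the hypergraph assumption is unnecessary.

**Theorem 1.5 (Informal).** *Suppose an algorithm running in time $(dk)^a$ distinguishes $\mathcal N(0,I_d)$ from uniform $k$-GMMs with $\Sigma_i\preceq I_d$ and separation $(\log k)^{1/2+1/(8t\ln t)}$. Then $\mathrm{SP}(n,t,n^{-1/\log\log n})$ can be solved in time $n^{a+3+o(1)}$.*

Hypothesis 1.2 at this noise rate thus rules out polynomial time for every separation $\log^{1/2+o(1)}k$. This includes $C\sqrt{\log k}$ for every constant $C$. If sparse parity requires time $n^{\Omega(t)}$, then separation $\log^{1/2+\epsilon}k$ requires exponent $a=\Omega\big(1/(\epsilon\log(1/\epsilon))\big)$.

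The SQ bound of [DKPZ23] is unconditional, holds for a common covariance, and extends to separation $k^\epsilon$. Our reductions do not give these three features.

### 1.2 Overview of Techniques

**From codes to mixtures.** In [DKPZ23], a moment-matching mixture is hidden in a random subspace. We hide a codeword in a few random coordinates. Suppose a code has $k$ words and minimum distance much larger than $\log k$. We place a random codeword among uniformly random symbols and replace each symbol by a draw from a corresponding univariate Gaussian. The result is essentially a separated $k$-GMM, provided that a uniform symbol produces $\mathcal N(0,1)$ up to negligible error.

We therefore need a small equal-weight mixture that matches many Gaussian moments. With a common variance, matching $\lambda$ moments forces weights as small as $e^{-\Omega(\lambda)}$, which makes $k$ too large. We let the variances differ slightly. The mean value formula for the heat equation writes $\mathcal N(0,1)$ exactly as a mixture over a compact convex set of means and variances. Kane's design theorem [Kan15] then gives $O(\lambda^{10})$ equally weighted components. That theorem was used for equal-weight pancakes in [DKKLP25].

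**Hiding the code.** For Theorem 1.4, we label the vertices of a hypergraph at random and give each edge the sum of its labels. The $R^{\Theta(b)}$ planted edges depend on only $R$ labels, so they carry a code of very low rate. This use of a planted nonexpanding set comes from [ABW10]. Since the tester never sees the hypergraph, each background edge is a secret sparse parity, and we can erase the background one edge at a time. The parity noise is cancelled inside the Gaussian noise, by a variant of the rejection kernels of [BBH18].

For Theorem 1.5, we build the code from parity checks alone. One check lowers the rate by a factor $t/(t+1)$, so we nest checks to a growing depth $\ell$. Hiding a check requires $n$ decoy copies of each object it joins, and a direct recursion would need dimension $n^\ell$. Instead we plant a single pool of decoys at each node of the recursion, reuse it for every check, and remove it at the end. The dimension and the number of hybrid steps are then both $n^{1+o(1)}$.

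## 2 Preliminaries

### 2.1 Notation and Hermite Analysis

We write $\log$ for the base-2 logarithm and put $L=\log n$. Asymptotics are for $n\to\infty$, and *negligible* means $n^{-\omega(1)}$. As usual for such reductions, real arithmetic and Gaussian sampling have unit cost. We identify distributions with their densities, and $\phi_m$ denotes the density of $\mathcal N(0,I_m)$.

Let $\mathcal P(d,k,\Delta)$ be the class of uniform $k$-GMMs on $\mathbb R^d$ with diagonal covariances $\Sigma_i\preceq I$ and separation at least $\Delta$. A *tester* for a class receives $d$, $k$ and samples. It accepts with probability at least $0.9$ on every member of the class, and with probability at most $0.1$ on $\mathcal N(0,I_d)$.

Define polynomials $p_j$ of degree $j$ by
$$e^{\xi y-\xi^2\tau/2}=\sum_{j\ge0}p_j(y,\tau)\,\xi^j/j!.$$
They satisfy $\partial_\tau p_j+\frac12\partial_y^2p_j=0$. The generating function of the Hermite polynomials $\mathrm{He}_j$ gives
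$$\mathbb E_{x\sim\mathcal N(\sqrt\beta y,\,1-\beta\tau)}[\mathrm{He}_j(x)]=\beta^{j/2}p_j(y,\tau).\tag{1}$$
If $\chi^2(A,\mathcal N(0,1))$ is finite, it equals $\sum_{j\ge1}\mathbb E_A[\mathrm{He}_j]^2/j!$ by Parseval's identity.

**Fact 2.1 (Heat Ball Mean Value Formula; [Eva10, §2.3, Theorem 3] with $r=\sqrt{2\pi}$ and time $-\tau/2$).** *Let $E$ be the closure of $\{(y,\tau):0<\tau\le1,\ y^2\le\tau\ln(1/\tau)\}$. The measure $\nu$ on $E$ with density $y^2/(2\sqrt{2\pi}\,\tau^2)$ is a probability measure. Every polynomial $p$ with $\partial_\tau p+\frac12\partial_y^2p=0$ satisfies $\int p\,d\nu=p(0,0)$.*

**Fact 2.2 ([Kan15, Theorem 4]).** *Let $\nu$ be a Borel probability measure on a path-connected space. Let $V$ be a space of bounded continuous functions of $\nu$-mean zero, of finite dimension $M\ge1$. Put $K=\sup_{f\in V\setminus\{0\}}\sup f/|\inf f|$. For every integer $q>(M-1)(K+1)$, there are $q$ points, not necessarily distinct, over which every $f\in V$ sums to zero.*

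### 2.2 Background on Sparse Parities

**Lemma 2.3.** *Suppose an algorithm running in time $T$ distinguishes uniform labels from $\eta$-noisy parities with advantage $\delta$, where the secret $S$ is uniform among either*

1. *the $t$-subsets of $n$ variables, or*
2. *the sets containing one variable from each of $t$ fixed blocks of $n$ variables.*

*Then $\mathrm{SP}(n,t,\eta)$ can be solved in time $\tilde O_t((T+n)\delta^{-2})$.*

*Proof.* In the first case, run the algorithm $O(\delta^{-2})$ times, each time with new examples and a new random permutation of the variables. Compare its acceptance frequency with its frequency on uniform labels.

In the second case, assign each variable to a random block and pad each block to size $n$ with uniform bits. With probability $t!/t^t$, the secret meets every block once. Perform the same comparison, permuting within blocks. Repeat for $O_t(1)$ assignments, and report a parity if some comparison shows a gap of $\delta/2$. Uniform labels remain uniform under all these operations. ∎

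## 3 Main Result: Proof of Theorem 1.4

**Theorem 3.1 (Hardness of Testing).** *Fix $C\ge1$ and $\eta\in(0,1/2)$. Assume Hypothesis 1.2 at noise rate $\eta$, and Hypothesis 1.3. Then there is no $\mathrm{poly}(d,k)$-time tester for the mixtures in $\mathcal P(d,k,\log^Ck)$ that satisfy $\max_i\|\Sigma_i-I\|_F\le\log^{-C}k$.*

**Corollary 3.2 (Hardness of Estimating the Means).** *Under the same assumptions and for the same mixtures, no $\mathrm{poly}(d,k)$-time algorithm outputs, with probability $2/3$, a list of $k$ vectors containing a point within $\Delta/10$ of each mean, where $\Delta=\log^Ck$.*

*Proof.* Some mean $\mu_i$ has norm at least $\Delta/2$. If $\|\hat\mu-\mu_i\|_2\le\Delta/10$, then $u=\hat\mu/\|\hat\mu\|_2$ satisfies $\langle u,\mu_i\rangle\ge0.3\Delta$. The halfspace $\{\langle u,x\rangle\ge0.3\Delta\}$ therefore has mass at least $1/(2k)$.

Under $\mathcal N(0,I)$, every such halfspace has mass $e^{-\Omega(\Delta^2)}\le1/(10k)$. So we can check all the candidates using $O(k\log k)$ new samples. A constant number of repetitions gives a tester. ∎

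The proof of Theorem 3.1 uses three ingredients, which we prove in Sections 3.1 and 3.2. The first is an equal-weight decomposition of the standard Gaussian.

**Proposition 3.3.** *There are absolute constants $C_0,c_0>0$ with the following property. For all integers $\lambda\ge2$ and $q\ge C_0\lambda^{10}$, there are points $(y_i,\tau_i)\in[-1,1]\times[0,1]$, $i\in[q]$, such that:*

1. *$\frac1q\sum_iy_i=0$ and $\frac1q\sum_iy_i^2=c_0$.*
2. *For every $\beta\in(0,1/8]$, the Gaussians $G_i=\mathcal N(\sqrt\beta y_i,1-\beta\tau_i)$ have an average $\bar G=\frac1q\sum_iG_i$ with $d_{TV}(\bar G,\mathcal N(0,1))\le2^{-\lambda}$.*

We always take $\lambda=\lceil L^2\rceil$ and $q=2^J$. Exchanging polynomially many draws from $\bar G$ for draws from $\mathcal N(0,1)$ then has negligible effect.

**Lemma 3.4 (Codes Give Separated Mixtures).** *Let $\mathcal C\subseteq(\mathbb F_2^J)^m$ have $k$ words, any two of which differ in at least $\delta$ of the $m$ symbols. Let $\sigma_1,\dots,\sigma_m:\mathbb F_2^J\to[q]$ be independent uniform bijections. With probability at least $1-k^2e^{-c_0\delta/16}$, the Gaussians $\bigotimes_jG_{\sigma_j(w_j)}$, $w\in\mathcal C$, have means at pairwise distance at least $\sqrt{c_0\beta\delta}$.*

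**Lemma 3.5 (Cancelling Label Noise).** *Let $\beta\le1/8$. Let $(K_v)_{v\in\mathbb F_2^r}$ be product Gaussians on $\mathbb R^m$ whose coordinates have means in $[-\sqrt\beta,\sqrt\beta]$ and variances in $[1-\beta,1]$. For $\Lambda\ge16m$, put*
$$\kappa=(1-2\eta)^{-r}-1,\qquad h=2\beta\Lambda+2\sqrt{\beta m\Lambda},\qquad \varepsilon=(1+\kappa)e^{-\Lambda/8}.$$
*If $\kappa(e^{2h}-1)\le1$ and $\varepsilon\le1/2$, there are distributions $K'_v$ such that*
$$d_{TV}\big(\mathbb E_{\xi\sim\mathrm{Ber}(\eta)^r}K'_{v+\xi},\ K_v\big)\le\varepsilon\quad\text{for every }v.$$
*Each $K'_v$ can be sampled in expected time $2^r(1+\kappa)e^h\,\mathrm{poly}(m,r)$.*

Averaging over $v$ shows that a uniform input to $K'$ gives a distribution within $\varepsilon$ of $\mathbb E_vK_v$. In our applications the expected sampling time is $n^{o(1)}$. Truncating the sampler makes this a worst-case bound, with negligible error.

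**Proof of Theorem 3.1.** Suppose a tester runs in time $N=(dk)^a$.

*Parameters.* Let $J=\lceil21\log L\rceil$, so that Proposition 3.3 applies for large $n$. Put
$$R=\lfloor\sqrt L\rfloor,\qquad k=2^{JR}=n^{o(1)},\qquad\beta=R^{-3b/4},$$
where $b\ge16C+12$ is an integer. Note that $\log k\le R^2$.

Consider Lemma 3.5 with $m=1$, $r=J$ and $\Lambda=L^2$. Here $\kappa\le L^{O_\eta(1)}$ and $h=O(\sqrt\beta L^2)$. We can therefore choose $b$, depending only on $C$ and $\eta$, so that the lemma applies with negligible $\varepsilon$.

Let $c$ be given by Hypothesis 1.3 for this $b$, and set $d=n^c$. Let $s>\max(b,2c)$ be any sufficiently large odd constant.

*The experiment.* Given a list $H$ of at most $d$ edges on $[n]$, assign its edges to distinct random coordinates of $\mathbb R^d$. Give each edge $e$ a uniform bijection $\sigma_e:\mathbb F_2^J\to[q]$. Keeping these choices fixed, generate $N$ independent samples as follows.

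1. Draw uniform labels $z_1,\dots,z_n\in\mathbb F_2^J$.
2. For each $e\in H$, draw its coordinate from $G_{\sigma_e(z_e)}$, where $z_e=\sum_{i\in e}z_i$.
3. Draw each unused coordinate from $\bar G$.

Let $p(H)$ be the probability that the tester accepts these samples. Put $p(H)=0$ if $H$ has more than $d$ edges. With no edges, the samples are standard Gaussian up to negligible error, so
$$p(\emptyset)\le0.1+o(1).\tag2$$

*The plant alone gives a separated mixture.* Let $Z$ be the set of $R$ planted vertices, and let $X\subseteq Z$ be nonempty. We claim that a uniform $s$-subset of $Z$ meets $X$ in an odd number of vertices with probability at least $3^{-s}/R$.

For $X=Z$ this holds because $s$ is odd. Otherwise, let $U$ be the smaller of $X$ and $Z\setminus X$, and expose the vertices of the subset one at a time. The first $s-1$ avoid $U$ with probability at least $3^{-s}$. In that event both $X$ and $Z\setminus X$ contain unused vertices, so some choice of the last vertex gives odd parity. This proves the claim.

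Apply a Chernoff bound and a union bound over the $2^R$ sets $X$. With probability $1-o(1)$, every nonempty $X$ has odd intersection with $\Omega_s(R^{b-1})$ edges of $H^*$, and also $|H^*|\le R^b$.

Two distinct labelings of $Z$ differ in one of the $J$ bit positions on some nonempty set $X$. Hence the words $(z_e)_{e\in H^*}$ form a code with exactly $k$ words and distance $\Omega_s(R^{b-1})\gg\log k$. By Lemma 3.4, with probability $1-o(1)$ the corresponding Gaussians satisfy
$$\min_{i\ne j}\|\mu_i-\mu_j\|_2^2=\Omega_s(R^{b/4-1})\ge\log^{2C}k,\qquad\|\Sigma_i-I\|_F\le\beta R^{b/2}=R^{-b/4}\le\log^{-C}k.$$
Up to negligible error on the unused coordinates, the samples come from a mixture in the tester's class. Thus
$$\mathbb E\,p(H^*)\ge0.9-o(1).\tag3$$

*The background hides the plant.* The experiment runs in polynomial time, with the points of Proposition 3.3 as advice. Hypothesis 1.3 gives
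$$|\mathbb E\,p(H_0\cup H^*)-\mathbb E\,p(H_0)|=o(1).\tag4$$

*The tester notices a single random edge.* By (2), (3) and (4), either $F=\emptyset$ or $F=H^*$ satisfies
$$|\mathbb E\,p(F\cup H_0)-\mathbb E\,p(F)|\ge0.4-o(1).$$

Replace $H_0$ by a list of $M$ independent uniform edges, where $M$ has the law of $|H_0|$. Since $s>2c$, the probability of a repeated edge, or of an edge inside $Z$, is $o(1)$. Also $|F|+M\le d$ with probability $1-o(1)$. We may therefore fix $F$ and $M$ with $|F|+M\le d$ and a gap of at least $0.3$.

Now add the $M$ edges one at a time. Some step changes the expectation by at least $0.3/d$. Fixing the earlier edges by averaging, we get a list $F'$ with $|F'|<d$ such that
$$|\mathbb E_S\,p(F'+S)-p(F')|\ge0.3/d.\tag5$$
Here $S$ is a uniform $s$-subset of $[n]$, appended to the list.

*Solving sparse parity.* Take $F'$ as advice. Run the experiment for $F'$, reserving one further coordinate with its own random bijection $\sigma$.

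For each sample, draw $J$ examples of $\mathrm{SP}(n,s,\eta)$. Stacking them gives uniform vertex labels $z_i\in\mathbb F_2^J$ and a vector $y\in\mathbb F_2^J$ of example labels. Use the $z_i$ for the edges of $F'$. Draw the reserved coordinate from $K'_y$, where $K'$ is given by Lemma 3.5 for the family $K_v=G_{\sigma(v)}$.

If the example labels are uniform, this is the experiment for $F'$, up to negligible error. If they are noisy parities on $S$, it is the experiment for $F'+S$, again up to negligible error. By (5), we obtain advantage $\Omega(1/d)$ in time $n^{c(a+1)+o(1)}$.

Lemma 2.3 now solves $\mathrm{SP}(n,s,\eta)$ in time $n^{c(a+3)+o(1)}$. The constant $c(a+3)$ does not depend on $s$, which can be arbitrarily large. This contradicts Hypothesis 1.2. ∎

### 3.1 Equal-Weight Moment Matching: Proof of Proposition 3.3

Let $E$ and $\nu$ be as in Fact 2.1. The set $E$ lies in $[-1,1]\times[0,1]$ and is symmetric in $y$. It is convex because $\tau\ln(1/\tau)$ is concave. Let $V$ be the space of polynomials in $(y,\tau)$ of degree at most $\lambda$ and $\nu$-mean zero. Its dimension is $O(\lambda^2)$.

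We first bound the quantity $K$ in Fact 2.2. Let $f\in V$ satisfy $\sup_E|f|=|f(w_0)|=1$, where $w_0=(y_0,\tau_0)\in E$. For each $w\in E$, the polynomial $\theta\mapsto f(w_0+\theta(w-w_0))$ is bounded by $1$ on $[0,1]$. By Markov's inequality for polynomials, its derivative there is at most $2\lambda^2$ in absolute value.

Hence $|f|\ge1/2$ on $E'=w_0+\rho(E-w_0)\subseteq E$, where $\rho=1/(4\lambda^2)$. Using $\tau\le1$ and the symmetry of $E$,
$$2\sqrt{2\pi}\,\nu(E')\ge\iint_{E'}y^2=\rho^2\iint_E\big((1-\rho)y_0+\rho y\big)^2\ge\rho^4\iint_Ey^2.$$
Since $f$ has mean zero, $2|\inf f|\ge\int|f|\,d\nu=\Omega(\lambda^{-8})$. Therefore $K=O(\lambda^8)$.

By Fact 2.2, for every $q\ge C_0\lambda^{10}$ there are points $(y_i,\tau_i)\in E$ whose empirical measure agrees with $\nu$ on all polynomials of degree at most $\lambda$. This gives Item 1, with $c_0=\int y^2\,d\nu$.

For Item 2, Fact 2.1 gives $\frac1q\sum_ip_j(y_i,\tau_i)=p_j(0,0)=0$ for $1\le j\le\lambda$. By (1), Jensen's inequality and $\beta\le1/8$,
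$$\chi^2(\bar G,\mathcal N(0,1))\le4^{-\lambda-1}\max_i\sum_{j\ge0}\frac{2^{-j}p_j(y_i,\tau_i)^2}{j!}.$$
By (1) with $\beta=1/2$, the last sum equals
$$1+\chi^2\big(\mathcal N(y_i/\sqrt2,\,1-\tau_i/2),\,\mathcal N(0,1)\big)=\frac{e^{y_i^2/(2+\tau_i)}}{\sqrt{1-\tau_i^2/4}}\le2.$$
The inequality $d_{TV}\le\frac12\sqrt{\chi^2}$ finishes the proof. ∎

### 3.2 Separation and Noise: Proofs of Lemmas 3.4 and 3.5

**Proof of Lemma 3.4.** Fix two words $w\ne w'$. At the positions where they differ, the variables $(y_{\sigma_j(w_j)}-y_{\sigma_j(w'_j)})^2$ are independent and lie in $[0,4]$. Each has mean $2c_0q/(q-1)\ge2c_0$. By a Chernoff bound, their sum is below $c_0\delta$ with probability at most $e^{-c_0\delta/16}$. The squared distance between the two means is $\beta$ times this sum. Take a union bound over pairs. ∎

**Proof of Lemma 3.5.** Let $(Tf)(v)=\mathbb E_\xi f(v+\xi)$, and let $F_i$ be the operator that flips the $i$-th bit of the argument. Then
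$$T^{-1}=\prod_{i=1}^r\Big(I+\frac{\eta}{1-2\eta}(I-F_i)\Big).$$
Expanding the product shows that $\|T^{-1}-I\|_{\infty\to\infty}\le\kappa$. Also, $T^{-1}$ fixes constants.

Let $B=\{x:\|x\|_2^2\le\Lambda\}$. Gaussian concentration and $\Lambda\ge16m$ give $K_v(B^c)\le e^{-\Lambda/8}$. If $K_v$ has coordinate means $\mu_j$ and variances $s_j^2$, then
$$\ln\frac{K_v(x)}{\phi_m(x)}=\sum_j\Big(-\ln s_j-\frac{\mu_j^2}{2s_j^2}-\frac{(s_j^{-2}-1)x_j^2}2+\frac{\mu_jx_j}{s_j^2}\Big).$$
For $x\in B$, this has absolute value at most $\beta m+\beta\Lambda+2\sqrt{\beta m\Lambda}\le h$.

Fix $x\in B$ and put $g(v)=K_v(x)/\phi_m(x)$. Then
$$T^{-1}g=g+(T^{-1}-I)(g-1)\ge e^{-h}-\kappa(e^h-1)\ge0.$$
So $M_v=\mathbf 1_B\cdot(T^{-1}K)_v$ is a nonnegative measure. Its mass is within $\varepsilon$ of $1$, and $(TM)_v=\mathbf 1_BK_v$.

Let $K'_v$ be the normalization of $M_v$. Then $\|(TK')_v-K_v\|_1\le\varepsilon+e^{-\Lambda/8}\le2\varepsilon$, which is the claimed bound.

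Finally, $M_v/\phi_m\le(1+\kappa)e^h$, and this ratio is an explicit sum of $2^r$ terms. Rejection sampling from $\phi_m$ has the stated running time. ∎

## 4 Hardness from Sparse Parity Alone: Proof of Theorem 1.5

**Theorem 4.1.** *Fix an integer $t\ge2$ and a constant $a>0$. Suppose that $\mathcal P\big(d,k,(\log k)^{1/2+1/(8t\ln t)}\big)$ has a tester running in time $(dk)^a$. Then $\mathrm{SP}(n,t,\eta)$ with $\eta=n^{-1/\log\log n}$ can be solved in time $n^{a+3+o(1)}$.*

The proof of Corollary 3.2 uses only $\Delta\gg\sqrt{\log k}$, so the same conclusion follows from an algorithm for estimating the means.

Throughout this section, let $J=\lceil(\log L)^2\rceil$, $q=2^J$ and $\beta=(\log L)^{-3}$. Let $\ell$ be the largest integer with $m:=(t+1)^\ell\le\sqrt L$.

### 4.1 A Code Made of Nested Parity Checks

We use a recursive code in the style of Tanner [Tan81]. Take a complete tree of height $\ell$ in which each internal node $u$ has children $u0,u1,\dots,ut$. It has $m$ leaves.

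A node of height $i$ has message space $V_i=\mathbb F_2^{Jt^i}$, and we identify $V_{i+1}$ with $V_i^t$. Each non-root node $u$ carries an invertible linear map $\pi_u$ of its message space. Define linear encoders by $\mathcal C_u(v)=v$ at the leaves, and at internal nodes by
$$\mathcal C_u(v_1,\dots,v_t)=\big(\mathcal C_{uj}(\pi_{uj}v_j)\big)_{j=0}^t,\qquad v_0=v_1+\dots+v_t.$$
The root encodes $k=2^{Jt^\ell}$ messages as words in $(\mathbb F_2^J)^m$. Let $\mathrm{wt}$ denote the number of nonzero symbols in a word.

**Lemma 4.2.** *For large $n$, the maps $\pi_u$ can be chosen so that every nonzero message at the root has an encoding of weight at least $m/(2(t+1))$.*

*Proof.* Choose the maps independently and uniformly. Put
$$Q_i=|V_i|,\qquad m_i=(t+1)^i,\qquad Q=Q_{\ell-1},\qquad\zeta=\frac1{4(t+1)}.$$
Define $\theta\in(0,1)$ by $\theta^{m_{\ell-1}}=Q^{\zeta-1}$. For a node $u$ of height $i$, let
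$$Z_i=\mathbb E\sum_{v\in V_i}\theta^{\mathrm{wt}(\mathcal C_u(v))}.$$

Fix a nonempty set $X\subseteq\{0,\dots,t\}$. At most $(Q_i-1)^{|X|-1}$ zero-sum tuples $(v_0,\dots,v_t)$ are nonzero exactly on $X$. For such a tuple, the vectors $\pi_{uj}v_j$, $j\in X$, are independent uniform nonzero vectors. Each contributes a factor $(Z_i-1)/(Q_i-1)$. Summing over $X$ gives
$$Z_{i+1}\le1+\frac{Z_i^{t+1}}{Q_i-1}.\tag6$$

Let $B_i=Q_i\theta^{m_i}$, so that $B_{i+1}=B_i^{t+1}/Q_i$. The ratio $(\log Q_i)/m_i$ decreases with $i$. Hence, for $i\le\ell-1$,
$$Q_i\ge B_i\ge Q_i^\zeta\ge q^\zeta\ge10m.$$

We have $Z_0\le1+B_0\le B_0e^{0.3/m}$. If $Z_i\le\rho B_i$ with $\rho\ge1$ and $i+1\le\ell-1$, then (6) gives
$$Z_{i+1}\le\rho^{t+1}B_{i+1}\Big(1+\frac2{Q_i}+\frac1{B_{i+1}}\Big)\le\rho^{t+1}e^{0.3/m}B_{i+1}.$$
Since $\sum_{i<\ell}(t+1)^i\le m$, induction yields $Z_{\ell-1}\le e^{0.3}B_{\ell-1}\le2Q^\zeta$.

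One more application of (6) gives $Z_\ell-1\le2^{t+2}Q^{-3/4}$. The expected number of nonzero messages of weight at most $m_{\ell-1}/2$ is therefore at most
$$\theta^{-m_{\ell-1}/2}(Z_\ell-1)\le2^{t+2}Q^{-1/4}<1.\qquad\blacksquare$$

Fix such maps. Let $\gamma=\ln(1+1/t)/\ln t$, which is at least $1/(2t\ln t)$. Then $m=(t^\ell)^{1+\gamma}$, while $J$ and $1/\beta$ are both $(t^\ell)^{o(1)}$.

The distance of the code is thus much larger than $\log k$. By Lemma 3.4, we can fix bijections $\sigma_j$ at the leaves for which the squared separation is
$$\Omega(\beta m/t)=(\log k)^{1+\gamma-o(1)}\ge(\log k)^{1+1/(4t\ln t)}.\tag7$$

For a node $u$ and a message $v$, define
$$K_u(v)=\bigotimes_{j\text{ leaf below }u}G_{\sigma_j(\mathcal C_u(v)_j)},\qquad A_u=\mathbb E_vK_u(v).$$
At a leaf, $A_u=\bar G$. At the root, $A_u$ is a uniform $k$-GMM satisfying (7).

### 4.2 Hiding the Code with Reusable Decoys

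Arrange the coordinates in an array with one row for each leaf and $W=\ell n+1$ columns. Thus $d=mW=n^{1+o(1)}$ and $k=n^{o(1)}$. A *slot of type $u$* consists of one cell from each row whose leaf lies below $u$.

Call a vector $w=(w_u)$ of nonnegative integers *admissible* if $w_u=W$ at every leaf and $w_u\ge w_{\mathrm{par}(u)}$ at every node. Here $\mathrm{par}(u)$ is the parent of $u$, and $w_{\mathrm{par}(\mathrm{root})}=0$.

A *$w$-layout* is a partition of the array with $w_u-w_{\mathrm{par}(u)}$ slots of each type $u$. These counts add up to $W$ in every row, so layouts exist. Permutations within rows act transitively on them.

Let $p(w)$ be the tester's acceptance probability in the following experiment. Draw one uniform $w$-layout. Then generate $(dk)^a$ independent samples, in each of which every slot of type $u$ holds an independent draw from $A_u$. Write $\mathbf 1_u$ for the unit vector at $u$.

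**Lemma 4.3.** *Let $w$ be admissible, and let $u$ be an internal node with $w_{uj}\ge w_u+n$ for $j=0,\dots,t$. Then there is a distinguisher for the block version of sparse parity in Lemma 2.3 that runs in time $n^{a+1+o(1)}$ and has advantage at least $|p(w+\mathbf 1_u)-p(w)|-n^{-\omega(1)}$.*

*Proof.* Let the children of $u$ have height $i$, and put $r=Jt^i$.

Apply Lemma 3.5 to the family $v\mapsto K_{u0}(\pi_{u0}v)$ with $\Lambda=L\log L$. We have
$$h=O\big(L/(\log L)^2\big),\qquad\kappa=O(\eta r)=O\big(L\,2^{-L/\log L}\big).$$
So the hypotheses of the lemma hold. It gives a sampler $K'$ with negligible error and running time $n^{o(1)}$.

Draw a uniform $w$-layout. For each $j\in[t]$, choose $n$ distinct slots of type $uj$ at random and match them with the variables in block $j$. Also choose a random slot of type $u0$, which we call the label slot.

For each sample, draw $r$ parity examples. They give a vector $v_x\in V_i$ for each variable $x$, and a vector $y\in V_i$ of labels. Fill the array as follows.

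- The slot of a variable $x$ in block $j$ is drawn from $K_{uj}(\pi_{uj}v_x)$.
- The label slot is drawn from $K'_y$.
- Every other slot is drawn as in the experiment for $w$.

Suppose the labels are uniform. Then all slots are independent and have the prescribed laws, up to negligible error. The tester accepts with probability $p(w)\pm n^{-\omega(1)}$.

Suppose instead that the secret is $\{x_1,\dots,x_t\}$, with $x_j$ uniform in block $j$. Given all the $v_x$, the label slot has law $K_{u0}\big(\pi_{u0}\sum_jv_{x_j}\big)$, up to negligible error. The label slot and the $t$ secret slots then form one slot of type $u$ with law $A_u$, independent of all the others.

Merging these slots gives a $(w+\mathbf 1_u)$-layout. Its distribution is invariant under permutations within rows, so it is uniform. The tester therefore accepts with probability $p(w+\mathbf 1_u)\pm n^{-\omega(1)}$. ∎

**Proof of Theorem 4.1.** Let $w^0$ and $w^1$ be the admissible vectors that equal $0$ and $1$, respectively, at all internal nodes.

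Under $w^0$, all coordinates are independent draws from $\bar G$, so $p(w^0)\le0.1+o(1)$. Under $w^1$, there is one root slot and all other coordinates are drawn from $\bar G$. By (7), $p(w^1)\ge0.9-o(1)$.

We move from $w^0$ to $w^1$ in unit steps, in two phases.

1. *Plant the decoys.* For $i=1,\dots,\ell$ in order, raise $w_u$ to $(\ell-i)n+1$ at each node of height $i$.
2. *Remove the decoys.* For $i=\ell-1,\dots,1$ in order, lower $w_u$ to $1$ at each node of height $i$.

Every vector on this path is admissible. Whenever a node of height $i$ changes, each of its children has value $(\ell-i+1)n+1$. Lemma 4.3 therefore applies to every step, with $w$ the smaller of its two endpoints.

There are fewer than $m$ internal nodes, so the path has at most $2mW=2d$ steps. Some step changes $p$ by at least $0.3/d$. Take that step as advice, together with the code, the bijections and the points of Proposition 3.3.

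Lemma 4.3 gives advantage $n^{-1-o(1)}$ in time $n^{a+1+o(1)}$. By Lemma 2.3, $\mathrm{SP}(n,t,\eta)$ can be solved in time $n^{a+3+o(1)}$. ∎

## Appendix A: Low-Degree Tests and Hypothesis 1.3

The results of [DMW25] concern plants of polynomial size. We check that their conditioning method also applies at our plant size. The bound below covers all counts of constant-size subgraphs. Its degree is below $\log n$, so it is only limited evidence for the hypothesis. It is not used elsewhere in the paper.

**Proposition A.1.** *Let $s>c>4b$ and $D=\lfloor\sqrt R\rfloor$. There is an event on $H^*$ of probability $1-o(1)$ such that, conditioned on it, every polynomial $f$ of degree at most $D$ in the edge indicators satisfies*
$$|\mathbb Ef(H_0\cup H^*)-\mathbb Ef(H_0)|\le o(1)\sqrt{\mathrm{Var}\,f(H_0)}.$$

*Proof.* The event is that every set of $j\le D$ planted edges spans more than $(s-c/2)j$ vertices. The expected number of violating sets of size $j$ is at most
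$$\sum_{1\le v\le(s-c/2)j}\Big(\frac{3R}v\Big)^vv^{sj}R^{(b-s)j}\le sj\,3^{sj}\Big(\frac{sj}R\Big)^{cj/2}R^{bj}\le\big(O_s(1)\,R^{b-c/4}\big)^j.$$
The sum over $j\ge1$ is $o(1)$.

Condition on this event, and put $p=n^{c-s}$. For a set $F$ of edges, let $\chi_F$ be the product of the standardized indicators of those edges. The $\chi_F$ are orthonormal under $H_0$, and
$$\mathbb E\chi_F(H_0\cup H^*)=\Pr[F\subseteq H^*]\,\big((1-p)/p\big)^{|F|/2}.$$

If $|F|=j\le D$, then $\Pr[F\subseteq H^*]\le(R/n)^{(s-c/2)j}$. Moreover, $\sum_{|F|=j}\Pr[F\subseteq H^*]\le R^{sj}$. Therefore
$$\sum_{1\le|F|\le D}\big(\mathbb E\chi_F(H_0\cup H^*)\big)^2\le\sum_{j\ge1}\big(R^{2s}n^{-c/2}\big)^j=o(1).$$
The claim follows from the Cauchy–Schwarz inequality. ∎
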